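# Tracking Equilibria of Aggregative Games with Feedback Delays and without Monotonicity

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study online distributed learning in aggregative games with time-varying coupled constraints and feedback delay $\tau$, without assuming monotonicity. Regret is measured against the nearest variational equilibrium, and variation by the length $\Theta^T$ of the shortest path through the equilibrium sets. Costs and constraints are convex and Lipschitz in each player's own strategy, fixed in advance, and revealed as functions. Suppose that an equilibrium is a Lipschitz function of its $m$-dimensional aggregate. With unrestricted messages and computation, a randomized algorithm then has expected dynamic regret and constraint violation $\mathcal O(m(\tau+D)(1+\Theta^T)\sqrt{\log T})$, where $D$ is the flooding time of the network. Without the condition on the aggregate, the bound holds with $m$ replaced by $\sqrt N n$, for $N$ players of total dimension $n$. On fixed digraphs, with normalized constants and a variation budget $1\le P\le T/(20m(\tau+D))$, we determine the minimax regret up to an absolute factor. Deterministic algorithms can suffer regret of order $T^{1-1/m}$ even when $\Theta^T=0$. Under further conditions on the individual players and a uniform Slater condition, messages of one real number suffice to track approximate equilibria at a slower rate.**

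***Index Terms*—Aggregative games, dynamic regret, feedback delays, generalized Nash equilibrium, non-monotone games.**

## I. INTRODUCTION

In an aggregative game (AG), a player is affected by the others through an aggregate such as total demand. When prices and capacities change, players must act before they know the current game, and their feedback may arrive late. The goal is then to follow a moving generalized Nash equilibrium (GNE) by communicating with neighbors.

The closest work is that of Liu, Lu, Xiao, Wei and Zheng [1]. For strongly monotone AGs with delay $\tau$ and equilibrium variation $\Theta^T$, their Theorem 1 states the bound

$$\mathcal O\big(T^{\frac12+l}\sqrt{1+\Theta^T}+\sqrt{\tau+1}\,T^{1-\frac l2}+(\tau+1)\sqrt T\big),\qquad 0<l<\tfrac12, \tag{1}$$

on dynamic regret and constraint violation. For every $l$, this is at least of order $T^{5/6}(1+\Theta^T)^{1/6}(\tau+1)^{1/3}$. Strong monotonicity also underlies the delay-free results [2], [3] and the extension to time-varying delays [4]. Stochastic AGs are treated in [5], but with static regret. Hadiji, Sachs and Guzmán [6] track time-varying variational inequalities that need not be monotone, provided the update contracts toward the solution. General nonconvex learning methods [7], [8] give regret bounds that contain a power of $T$.

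Strong monotonicity excludes common effects such as bandwagon demand. Without it there can be many equilibria, and solving past games is no longer enough. The equilibrium chosen by the players may disappear while another one persists. Our contributions are as follows.

1) For full-function feedback and unrestricted messages, we remove monotonicity from the theorem of [1]. The expected bound is linear in the delay and the variation, and depends on $T$ only through $\sqrt{\log T}$ (Theorem 1).
2) On fixed digraphs we prove a matching regret lower bound, which includes the dimension and the square-root logarithm. We also show that randomization is necessary for this rate when $m\ge2$ (Theorem 2).
3) Under an additional assumption that still allows non-monotone games, we give a version with scalar messages that tracks approximate equilibria (Theorem 3).

Several ingredients are borrowed. Minimizing variation over equilibrium selections appears for zero-sum games in [9], [10]. Work functions come from metrical task systems and convex body chasing [11], [12]. Nested soft minima and multiscale entropies appear in [13]–[16]. Interleaving copies of a learner to absorb delays is due to [17], and the dyadic lifetimes in our lower bound resemble those of [18]. To our knowledge, the cancellation between scales in Lemma 1 and the resulting minimax rate are new.

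Section II formulates the problem, and Section III gives the algorithm and the theorems. Section IV contains an example and Section V concludes. Proofs are in the Appendix.

*Notations.* $\|\cdot\|$ is the Euclidean norm. For a profile $x=\mathrm{col}(x_1,\dots,x_N)$, we write $|x|=\sum_i\|x_i\|$ and measure distances between profiles in this norm. $\Delta$ is the Laplacian, $[z]_+=\max\{z,0\}$, and $c_{<l}=(c_1,\dots,c_{l-1})$. $\tilde{\mathcal O}$ hides logarithmic factors.

## II. PROBLEM FORMULATION

Players $1,\dots,N$ communicate over time-varying digraphs $\mathcal G_t$. They know their labels, $N$, $\tau$ and the constants in the assumptions below.

### A. AG with feedback delays

Player $i$ chooses $x_i\in\Omega_i\subset\mathbb R^{n_i}$. Let $\Omega=\prod_i\Omega_i$ and $n=\sum_in_i$. Its cost at time $t$ is

$$J_{i,t}(x)=h_{i,t}(x_i,s(x)),\qquad s(x)=\frac1N\sum_j\varphi_j(x_j)\in\mathbb R^m .$$

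The feasible set is $X_t=\{x\in\Omega: g_t(x)\le0\}$, where $g_t(x)=\sum_ig_{i,t}(x_i)$.

In round $t$, the players first choose $x_{i,t}$. Then player $i$ learns the functions $J_{i,t-\tau}$ and $g_{i,t-\tau}$. Finally, messages are sent over $\mathcal G_t$. The sequence of games is arbitrary but is fixed before play begins.

### B. Assumptions for the AG model

*Assumption 1:* A message flooded by any player, starting in any round, reaches all players within $D\ge1$ rounds.

The $Q$-strong connectivity assumed in [1] gives $D\le(N-1)Q$. No weights are needed.

*Assumption 2:* For all $i$ and $t$:

1) $\Omega_i$ is convex and compact, $\Omega$ has diameter at most $R$, and $X_t\ne\emptyset$;
2) $J_{i,t}$ is continuously differentiable, and is convex and $\mu^J$-Lipschitz in $x_i$;
3) $g_{i,t}$ is continuously differentiable, convex and $l_g$-Lipschitz;
4) $\varphi_i$ is $\mu^\varphi$-Lipschitz.

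Let $F_t=\mathrm{col}(\nabla_{x_i}J_{i,t})$. The set of variational GNEs is

$$Z_t=\{z\in X_t:\langle F_t(z),x-z\rangle\ge0\ \text{ for all }x\in X_t\}.$$

A continuous variational inequality on a nonempty compact convex set has a nonempty compact solution set, which is a single point under strong monotonicity [19]. So $Z_t$ is nonempty and compact.

The map $\pi=(N/\mu^\varphi)s$ satisfies $\|\pi(x)-\pi(x')\|\le|x-x'|$. The next assumption is optional and only reduces the dimension in our bound.

*Assumption 3:* There is $\kappa\ge1$ with $|z-z'|\le\kappa\|\pi(z)-\pi(z')\|$ for all $t$ and all $z,z'\in Z_t$.

This holds with $\kappa=1$ in the setting of [1], where $Z_t$ is a single point.

The last assumption is needed only for scalar messages. Let $\Sigma$ be a known cube containing $s(\Omega)$, and write $\nabla_{x_i}J_{i,t}(x)=H_{i,t}(x_i,s(x))$ as in [1].

*Assumption 4:* On $\Omega_i\times\Sigma$, the map $H_{i,t}(x_i,\sigma)$ is continuous, bounded by $k_1$, $\mu$-strongly monotone in $x_i$ and $\mu^H$-Lipschitz in $\sigma$. Moreover, $\min_\Omega g_t\le-\varsigma<0$ for all $t$.

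Under Assumption 4, let $\beta_t(\sigma)$ be the unique solution on $X_t$ of the variational inequality with operator $\mathrm{col}(H_{i,t}(\cdot,\sigma))$. Adding the inequalities for $\sigma$ and $\sigma'$ gives

$$|\beta_t(\sigma)-\beta_t(\sigma')|\le\Lambda\|\sigma-\sigma'\|,\qquad \Lambda=N\mu^H/\mu. \tag{2}$$

Since $z\in Z_t$ exactly when $z=\beta_t(s(z))$, Assumption 3 follows with $\kappa=\max\{1,\mu^\varphi\mu^H/\mu\}$. We define approximate equilibria by

$$Z_t^\varepsilon=\{\beta_t(\sigma):\sigma\in\Sigma,\ \|s(\beta_t(\sigma))-\sigma\|\le\varepsilon\}.$$

Every $z\in Z_t^\varepsilon$ is feasible and satisfies

$$\langle F_t(z),x-z\rangle\ge-\mu^H\varepsilon|x-z|,\qquad x\in X_t. \tag{3}$$

### C. Performance metrics

Let $\hat x_t$ be a point of $Z_t$ nearest to $x_t$. The tracking error, dynamic regrets and constraint violation are

$$\mathcal E^T=\sum_{t=1}^T|x_t-\hat x_t|,\qquad \mathcal R_i^T=\sum_{t=1}^T\big(J_{i,t}(x_{i,t},\hat x_{-i,t})-J_{i,t}(\hat x_t)\big),\qquad \mathcal R_g^T=\sum_{t=1}^T[g_t(x_t)]_+ .$$

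Assumption 2 gives

$$\sum_i|\mathcal R_i^T|\le\mu^J\mathcal E^T,\qquad \mathcal R_g^T\le l_g\mathcal E^T. \tag{4}$$

The variation of the equilibria is

$$\Theta^T=\min_{z_1\in Z_1,\dots,z_T\in Z_T}\ \sum_{t=1}^{T-1}|z_{t+1}-z_t| .$$

When equilibria are unique, $\mathcal R_i^T$ is the regret of [1], and $\Theta^T$ is at most the variation used there. Our $\mathcal R_g^T$ dominates the violation $[\sum_tg_t(x_t)]_+$ of [1].

## III. MAIN RESULTS

We first describe a *selection rule*. It receives nonempty finite sets $S_1,S_2,\dots\subset\mathbb R^m$, whose union has diameter at most $R$, and costs $d_k$ on $S_{k-1}\times S_k$ with

$$\|\sigma-\sigma'\|\le d_k(\sigma,\sigma')\le R.$$

After step $k$ it outputs a distribution $q_k$ on $S_k$.

Fix an integer $L\ge1$. Put $a=5\sqrt L$, $r_l=2^{-l}R$ and $\theta_l=r_l/(4m)$. Define $w_1=0$ and

$$w_k(\sigma')=\min_{\sigma\in S_{k-1}}\{w_{k-1}(\sigma)+3a\,d_k(\sigma,\sigma')\},\qquad W_k^\lambda(u)=\min_{\sigma\in S_k}\{w_k(\sigma)+\lambda\|u-\sigma\|\}.$$

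For centers $c=(c_1,\dots,c_L)\in(\mathbb R^m)^L$, let

$$\Phi_c(u)=\sum_{l=1}^Lf_l(u-c_l),\qquad f_l(y)=-r_l\log\Big(1-\frac{\|y\|^2}{r_l^2}\Big),$$

with $f_l(y)=+\infty$ for $\|y\|\ge r_l$. Given a function $W=W_k^\lambda$, define

$$V_L(c)=\min_{u\in\mathbb R^m}\{W(u)+\Phi_c(u)\},\qquad V_{l-1}(c_{<l})=-\theta_l\log\int e^{-V_l(c_{\le l})/\theta_l}\,dc_l . \tag{5}$$

On $\{V_L<\infty\}$ these define the probability density

$$p_W(c)=\prod_{l=1}^Le^{(V_{l-1}-V_l)/\theta_l}. \tag{6}$$

Take $W=W_k^a$. Let $A_k$ be the set of $c$ with $V_L(c)=w_k(\sigma)+\Phi_c(\sigma)<\infty$ for some $\sigma\in S_k$, and let $\hat\sigma(c)$ be the lexicographically first such $\sigma$. The output $q_k$ is the law of $\hat\sigma(c)$ under $p_W$ conditioned on $A_k$.

The *learning algorithm* divides time into blocks of length $B=\tau+D$. Play in the first two blocks is arbitrary. For each block $k$:

1) Player 1 draws a uniform round $t_k$ of the block and a uniform $\omega_k\in[0,1]$. It floods both during the block.
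2) In the last $D$ rounds of block $k+1$, each player floods $\Omega_i,\varphi_i,J_{i,t_k},g_{i,t_k}$.
3) All players compute the same finite $R/k^2$-net $Y_k\subset Z_{t_k}$ and set $S_k=\pi(Y_k)$. For $\sigma\in S_k$, let $z_k(\sigma)$ be the point of $Y_k$ with image $\sigma$. The transition cost from block $k-2$ is $|z_{k-2}(\sigma)-z_k(\sigma')|$.
4) One copy of the selection rule serves the odd blocks and another the even blocks. Using $\omega_k$, all players obtain the same sample $\sigma_k$ from the current output. They play $z_k(\sigma_k)$ throughout block $k+2$.

**Theorem 1:** Suppose that Assumptions 1–3 hold and messages are unrestricted. There is an absolute constant $C$ such that, for all $L,T\ge1$,

$$\mathbb E\,\mathcal E^T\le C\kappa\Big(m(\tau+D)\sqrt L\,(R+\Theta^T)+2^{-L}RT\Big). \tag{7}$$

A restarted version, which knows neither $T$ nor $\Theta^T$, satisfies for all $T\ge2$

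$$\mathbb E\,\mathcal E^T\le C\kappa m(\tau+D)(R+\Theta^T)\sqrt{\log T}. \tag{8}$$

The same bounds hold for the expectations of $\sum_i|\mathcal R_i^T|/\mu^J$ and $\mathcal R_g^T/l_g$. Under Assumptions 1 and 2 alone, they hold with $m$ replaced by $n$ and $\kappa$ by $\sqrt N$, upon taking $\pi(x)=x$.

*Proof:* See Appendix B.

*Remark 1:* Theorem 1 covers every game admitted in [1]. There $Z_t$ is a single point, so the algorithm replays a recent equilibrium and $\mathcal E^T\le3B(R+\Theta^T)$ surely. That case is elementary, and the substance of the theorem is the case of many equilibria. The theorem uses more communication and computation than the gradient iteration of [1], and we make no claim of computational efficiency.

*Remark 2:* We use (1) only for comparison. Its violation bound does not hold as printed for the iteration in [1]. Take $J_{i,t}=\frac12(x_i-3)^2$, $g_{i,t}=x_i$, $\Omega_i=[-1,1]$ and initial strategies equal to $1$. In the notation of [1], Lemma 3 there gives $\alpha_{t-\tau}\tilde y_{i,t}\le1$, so the projection always returns $1$. The violation is $NT$, although $\Theta^T=0$.

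**Theorem 2:** Fix $m\ge1$, $\tau\ge0$ and a strongly connected digraph with $N\ge2$ nodes and diameter $D$. Let $B=\tau+D$. Consider games satisfying Assumptions 2 and 3 with $R=4$ and $\kappa=\mu^J=\mu^\varphi=l_g=1$. Allow unrestricted messages and shared randomness.

1) Let $P\ge1$ and $T\ge20mBP$. For every algorithm there are a game sequence with $\Theta^T\le P$ and a player $i$ such that
$$\mathbb E\,\mathcal R_i^T\ge c_0\,mBP\sqrt{\log\frac{T}{mBP}},$$
where $c_0>0$ is an absolute constant.
2) For every deterministic algorithm and every $T$, there are a game sequence with $\Theta^T=0$ and a player $i$ such that $\mathcal R_i^T\ge T^{1-1/m}/5$.

Both statements hold for every choice of the benchmarks $\hat x_t\in Z_t$.

*Proof:* See Appendix C.

Choosing $L=\lceil\log_2(T/(mBP))\rceil$ in (7) matches part 1. So, in this class and range, the minimax regret has order exactly $mBP\sqrt{\log(T/(mBP))}$.

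**Theorem 3:** Suppose that Assumptions 1, 2 and 4 hold, and let $0<\varepsilon\le1/2$. There is a randomized algorithm that transmits no functions and sends at most one real number per link per round, for which

$$\mathbb E\,\mathcal E^T\le C'\log^{3/2}(1/\varepsilon)\Big((\tau+\varepsilon^{-m})(1+\Theta^T)+\varepsilon T\Big). \tag{9}$$

Here $\hat x_t$ is the nearest point of $Z_t^{C'\varepsilon}$, while $\Theta^T$ still refers to $Z_t$. The constant $C'$ depends only on $N,m,D,\Sigma$ and the constants in the assumptions. Inequalities (4) remain valid. If the $F_t$ are also $\mu^F$-strongly monotone, (9) holds for the exact equilibrium, with $C'$ depending also on $\mu^F$.

*Proof:* See Appendix D.

If a bound $\Theta^T\le P<T$ is known, tuning $\varepsilon$ in (9) gives

$$\tilde{\mathcal O}\big(\tau(1+P)+T^{\frac m{m+1}}(1+P)^{\frac1{m+1}}\big).$$

For a scalar aggregate and fixed delay, this is $\tilde{\mathcal O}(\sqrt{T(1+P)})$.

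## IV. AN EXAMPLE

Take five players with $\Omega_i=[-1,1]$, $s(x)=\frac15\sum_jx_j$ and

$$J_{i,t}=\tfrac12x_i^2-2x_is(x)-\gamma_tx_i,\qquad g_{i,t}=x_i-\bar x_t,$$

where $|\gamma_t|\le\frac12$ and $\frac12\le\bar x_t\le1$. Then $H_{i,t}=0.6x_i-2\sigma-\gamma_t$, so Assumptions 2–4 hold. Since $\beta_t(\sigma)$ is unique, all equilibria are symmetric.

On the diagonal $x_i=v$, every component of $F_t$ equals $-1.4v-\gamma_t$. Thus $F_t$ is not monotone, and there are three equilibria: $v=-1$, $v=-\gamma_t/1.4$ and $v=\bar x_t$. The last two may have variation linear in $T$, but $\Theta^T=0$. Theorem 1 gives expected regret and violation $\mathcal O((\tau+D)\sqrt{\log T})$, although the players are not told which equilibrium persists.

## V. CONCLUSIONS

With full-function feedback and unrestricted messages, equilibria of delayed AGs can be tracked without monotonicity, and the resulting regret rate is minimax optimal in the setting of Theorem 2. We have not shown that the violation bound or the scalar-message rate is optimal. Efficient computation and gradient-only feedback also remain open.

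## VI. APPENDIX

### A. Preliminary lemmas

The function $W=W_k^\lambda$ grows linearly, and $f_l(y)\ge\|y\|^2/r_l$. Hence

$$V_L(c)\ge\alpha\sum_l\|c_l\|-C_0\quad\text{for some }\alpha>0\text{ and }C_0.$$

Moreover, $V_L$ is finite on a nonempty open set that does not depend on $W$. So $\Psi(W):=V_0$ is finite, and the $l$th factor in (6) is the conditional density of $c_l$ given $c_{<l}$. Each $V_l$ is nondecreasing in $W$, and adding a constant to $W$ adds that constant to $V_l$.

**Lemma 1:** The set $A_k$ has probability at least $1/2$ under $p_{W_k^a}$.

*Proof: Step 1 (smoothing).* We first replace $f_l$ by the convex polynomial $r_lb(\|y\|^2/r_l^2)$, where $b(v)=\sum_{j=1}^\nu v^j/j$, and keep the same notation. With $v=\|y\|^2/r_l^2$,

$$\|\nabla f_l\|=2\sqrt v\,b',\qquad r_l\Delta f_l=2mb'+4vb''.$$

Comparing coefficients gives $b''\le(b')^2$. Also $b'\le1+\sqrt v\,b'$: this is trivial for $v\ge1$ and follows from $b'\le1+vb'$ for $v\le1$. Therefore

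$$\theta_l\Delta f_l\le\tfrac12+\tfrac14\|\nabla f_l\|+\tfrac14\|\nabla f_l\|^2\le\tfrac58+\tfrac38\|\nabla f_l\|^2. \tag{10}$$

*Step 2 (regularity).* Let $u(c)$ be a measurable minimizer in (5), and put $\xi_j=\nabla f_j(u(c)-c_j)$. Both $V_L$ and $u(c)$ have polynomial growth. Freezing $u(c)$ in first and second differences shows that $V_L$ is locally Lipschitz, that $\nabla_{c_j}V_L=-\xi_j$ almost everywhere, and that

$$\Delta_{c_j}V_L\le(\Delta f_j)(u(c)-c_j) \tag{11}$$

in the sense of distributions.

By backward induction, every $V_l$ has a linear lower bound as above and a polynomial upper bound. Hence each conditional moment of $c_l$ given $c_{<l}$ has polynomial growth, and $p=p_W$ has finite moments of all orders. We may therefore differentiate under the integrals in (5), which gives

$$\nabla_{c_j}V_l=-\mathbb E[\xi_j\mid c_{\le l}],\qquad j\le l.$$

Since $\int\nabla_{c_j}e^{-V_j/\theta_j}\,dc_j=0$, we also have $\mathbb E[\xi_j\mid c_{<j}]=0$.

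*Step 3 (cancellation).* Define the martingale differences

$$\xi_{j,l}=\mathbb E[\xi_j\mid c_{\le l}]-\mathbb E[\xi_j\mid c_{<l}].$$

By Step 2 and (6),

$$\xi_j=\sum_{l\ge j}\xi_{j,l},\qquad \nabla_{c_j}\log p=\sum_{l\ge j}\theta_l^{-1}\xi_{j,l}.$$

Test (11) against $p$ and integrate by parts. Cutoffs at infinity can be removed because all moments are finite. Orthogonality of the differences gives

$$\sum_{l\ge j}\frac{\mathbb E\|\xi_{j,l}\|^2}{\theta_l}=\mathbb E\langle\nabla_{c_j}\log p,\xi_j\rangle\le\mathbb E\,\Delta f_j. \tag{12}$$

Since $\theta_l\le\theta_j$ for $l\ge j$, (10) and (12) imply

$$\mathbb E\|\xi_j\|^2\le\theta_j\mathbb E\,\Delta f_j\le\tfrac58+\tfrac38\mathbb E\|\xi_j\|^2.$$

Thus $\mathbb E\|\xi_j\|^2\le1$ and $\theta_j\mathbb E\,\Delta f_j\le1$. Now (12) yields $\mathbb E\|\xi_{j,l}\|^2\le2^{-(l-j)}$. By orthogonality in $l$ and Minkowski's inequality in $j$,

$$\mathbb E\Big\|\sum_j\xi_j\Big\|^2=\sum_{l=1}^L\mathbb E\Big\|\sum_{j\le l}\xi_{j,l}\Big\|^2\le\frac{L}{(1-2^{-1/2})^2}\le12L.$$

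Let $c\notin A_k$, and let $\sigma$ attain the minimum defining $W_k^a(u(c))$. Then $u(c)\ne\sigma$, and $u(c)$ minimizes $a\|u-\sigma\|+\Phi_c(u)$. So $\|\sum_j\xi_j\|=a$. Markov's inequality bounds the probability of this event by $12L/a^2<1/2$.

*Step 4 (limit).* As $\nu\to\infty$, the polynomials increase to the original $f_l$. By coercivity, the minima $V_L$ converge to their original values. All $V_l$ then converge by dominated convergence. The densities therefore converge pointwise where the limiting density is positive, and hence in $L^1$ by Scheffé's lemma.

Suppose that such a point $c$ belongs to the smoothed set $A_k$ for infinitely many $\nu$. One $\sigma\in S_k$ serves infinitely often, so $c$ belongs to the original $A_k$. The reverse Fatou lemma completes the proof. ∎

For $\sigma\in S_{k-1}$, define the loss

$$\ell_k(\sigma)=\min_{\tilde\sigma\in S_{k-1},\,\sigma'\in S_k}\{\|\sigma-\tilde\sigma\|+d_k(\tilde\sigma,\sigma')\}\le R .$$

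**Lemma 2:** For $k\ge2$,

$$\mathbb E_{\sigma\sim q_{k-1}}\ell_k(\sigma)\le228\,m\big(\Psi(W_k^{2a})-\Psi(W_{k-1}^{2a})\big)+9r_L .$$

*Proof:* Write $W=W_{k-1}^{2a}$, $W'=W_k^{2a}$ and $A=A_{k-1}$.

*Step 1 (growth of $W$).* For each $u$, there are $\tilde\sigma\in S_{k-1}$ and $\sigma'\in S_k$ with

$$\begin{aligned}W'(u)&=w_{k-1}(\tilde\sigma)+3a\,d_k(\tilde\sigma,\sigma')+2a\|u-\sigma'\|\\&\ge w_{k-1}(\tilde\sigma)+2a\|u-\tilde\sigma\|+a\,d_k(\tilde\sigma,\sigma').\end{aligned} \tag{13}$$

In particular, $W'\ge W$.

Let $c\in A$ and $\sigma=\hat\sigma(c)$. The definition of $A$ forces $W_{k-1}^a(\sigma)=w_{k-1}(\sigma)$. Thus $w_{k-1}(\tilde\sigma)+a\|\sigma-\tilde\sigma\|\ge w_{k-1}(\sigma)\ge W(\sigma)$ for every $\tilde\sigma$, and (13) gives

$$W'(\sigma)-W(\sigma)\ge a\,\ell_k(\sigma). \tag{14}$$

*Step 2 (comparison of densities).* Rearranging (6),

$$\log p=\frac{V_0}{\theta_1}+\sum_{l=1}^{L-1}\Big(\frac1{\theta_{l+1}}-\frac1{\theta_l}\Big)V_l-\frac{V_L}{\theta_L}.$$

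Passing from $W_{k-1}^a$ to $W$ cannot decrease any $V_l$. It leaves $V_L$ unchanged on $A$, because $W(\sigma)\le w_{k-1}(\sigma)$. The coefficients of $V_0,\dots,V_{L-1}$ are positive. Hence

$$p_W\ge p_{W_{k-1}^a}\quad\text{on }A. \tag{15}$$

*Step 3 (a supermartingale).* Let $V_l$ and $V_l'$ correspond to $W$ and $W'$, and put $\delta_l=V_l'-V_l\ge0$. Under $p_W$, (5) gives

$$\mathbb E[e^{-\delta_l/\theta_l}\mid c_{<l}]=e^{-\delta_{l-1}/\theta_l}.$$

The quantity $\theta(1-e^{-\delta/\theta})$ is nondecreasing in $\theta$ and is at most $\delta$. So $U_0=\delta_0$ and $U_l=\theta_l(1-e^{-\delta_l/\theta_l})$ form a nonnegative supermartingale. Let $\rho$ be the first $l\ge1$ with $\delta_l\ge\theta_l$. Optional stopping gives

$$\Psi(W')-\Psi(W)=\delta_0\ge(1-e^{-1})\,\mathbb E[\theta_\rho\mathbf 1_{\rho\le L}]. \tag{16}$$

*Step 4 (charging the loss).* Let $c\in A$ and $\sigma=\hat\sigma(c)$, and suppose that $\ell_k(\sigma)\ge9r_L$. Take the least $l$ with $9r_l\le\ell_k(\sigma)$. Then $r_l>\ell_k(\sigma)/18$.

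Every $u$ with $f_l(u-c_l)<\infty$ lies within $2r_l$ of $\sigma$. Since $W'-W$ is $4a$-Lipschitz, (14) gives

$$W'(u)-W(u)\ge9ar_l-8ar_l\ge\theta_l.$$

This holds whatever the later centers are, so $\delta_l\ge\theta_l$. Consequently $\rho\le l$ and $\theta_\rho\ge\ell_k(\sigma)/(72m)$.

Combining (15), (16) and Lemma 1,

$$\Psi(W')-\Psi(W)\ge\frac{1-e^{-1}}{144m}\,\mathbb E_{q_{k-1}}\big[\ell_k\mathbf 1_{\ell_k\ge9r_L}\big].$$

The lemma follows because $144/(1-e^{-1})<228$. ∎

**Lemma 3:** Let $\Theta_d$ be the minimum of $\sum_{k=2}^Kd_k(\sigma_{k-1},\sigma_k)$ over $\sigma_k\in S_k$. Then

$$\sum_{k=2}^K\mathbb E_{q_{k-1}}\ell_k\le3420\,m\sqrt L\,(\Theta_d+R)+9\cdot2^{-L}RK .$$

*Proof:* We have $\min w_K=3a\Theta_d$, and $W_1^{2a}$ is $2a$ times the distance to $S_1$. Hence $W_K^{2a}\le W_1^{2a}+3a\Theta_d+2aR$. The same inequality holds for $\Psi$. Now sum Lemma 2 over $k$. ∎

### B. Proof of Theorem 1

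Block $k$ ends in round $kB$. Its feedback is therefore available by round $kB+\tau$, and all steps of the algorithm finish in time. The first two blocks and a final incomplete block contribute at most $3BR$ to $\mathcal E^T$.

Consider any other block $k$. The profile $z=z_{k-2}(\sigma_{k-2})$ played in it is independent of $t_k$. The expected error of the block is thus $B\,\mathbb E\,\mathrm{dist}(z,Z_{t_k})$. By Assumption 3 and the triangle inequality,

$$\mathrm{dist}(z,Z_{t_k})\le\kappa\,\ell(\sigma_{k-2}),$$

where $\ell$ is the loss of the copy that serves block $k$.

Condition on all the $t_k$. Round a shortest equilibrium path, taken at these times, to the nets $Y_k$. For each copy this gives

$$\Theta_d\le\Theta^T+2R\sum_kk^{-2}\le\Theta^T+4R.$$

Applying Lemma 3 to both copies yields

$$\mathbb E\,\mathcal E^T\le3BR+6840\,\kappa mB\sqrt L\,(\Theta^T+5R)+9\kappa2^{-L}RT,$$

which proves (7).

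For (8), restart in epochs $j=0,1,\dots$ of length $2^{2^j}$, using $L=2^j$. In each epoch the last term of (7) is at most $R$. The variations of the epochs sum to at most $\Theta^T$. The factors $\sqrt L$ grow geometrically, and the last is at most $\sqrt{2\log_2T}$. Summing gives (8).

The regret and violation bounds follow from (4). Finally, the proof used only that $\pi$ is 1-Lipschitz and satisfies the inequality in Assumption 3. The identity map into $\mathbb R^n$ has both properties with $\kappa=\sqrt N$. ∎

### C. Proof of Theorem 2

*The games.* Label the players so that the directed distance from player 2 to player 1 is $D$. Let $\Omega_1=\Omega_2$ be the unit ball of $\mathbb R^m$, and let $\Omega_i=\{0\}\subset\mathbb R^m$ for $i\ge3$. Take $\varphi_i(x_i)=x_i$ and $g_{i,t}\equiv-1$.

Given a nonempty finite subset $S_t$ of the ball, let $\sigma^0$ be its lexicographically first point and set

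$$\Pi_t(y)=y+\chi_t(y)(\sigma^0-y),\qquad \chi_t(y)=\epsilon_t\prod_{\sigma\in S_t}\|y-\sigma\|^2.$$

Here $\epsilon_t>0$ depends only on $S_t$ and is so small that $\chi_t\le1$ on the ball. Then $\Pi_t$ maps the ball into itself, and its fixed points are exactly $S_t$.

With $\psi(y)=\sqrt{\|y\|^2+\eta^2}$ and $\eta=10^{-4}/T$, let

$$J_{1,t}=\psi(x_1-x_2),\qquad J_{2,t}=\psi(x_2-\Pi_t(x_1)),\qquad J_{i,t}=0\quad(i\ge3).$$

These costs are aggregative because $x_1+x_2=Ns(x)$. The equilibrium set is $Z_t=\{(\sigma,\sigma,0,\dots,0):\sigma\in S_t\}$, and the assumptions hold with the stated constants. For every choice of benchmarks,

$$\mathcal R_1^T\ge\sum_t\mathrm{dist}(x_{1,t},S_t)-10^{-4}. \tag{17}$$

Only the cost of player 2 depends on $S_t$. Player 1 therefore cannot use $S_t$ before round $t+B$.

We also use the volume bound that the unit ball contains at least $r^{-m}$ points with pairwise distances at least $r$.

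*Part 2.* Take $T+1$ points with pairwise distances at least $(T+1)^{-1/m}$. Let $S_t$ consist of all of them except one nearest to $x_{1,t}$. For a deterministic algorithm, this sequence can be constructed in advance. Some point is never removed, so $\Theta^T=0$. Each distance in (17) is at least $T^{-1/m}/4$, which proves the claim.

*Part 1: construction.* Let $L\ge1$ be the largest integer with $2^L\sqrt L\le T/(10mBP)$. Then $L\ge\frac18\log_2(T/(mBP))$. Put

$$M=\lfloor P\sqrt L\rfloor\ge P\sqrt L/2,\qquad \delta=\frac1{32L2^L}.$$

Take $2^m$ points of the unit ball with pairwise distances at least $1/2$. Subtract their mean and index them by $m$ bits. A uniform codeword $v$ then satisfies $\mathbb Ev=0$, $\mathbb E\|v\|^2\le1$ and $\|v\|\le2$. Distinct codewords are at distance between $1/2$ and $2$.

We run $M$ independent cycles. A cycle consists of steps, each lasting $B$ rounds with a constant set $S_t$. It has labels $j=1,\dots,2^L-1$ with independent uniform codewords $v_j$. Let $e_j$ be the largest power of two dividing $j$, so that $\sum_je_j=L2^{L-1}$. A clock takes the values $u=0,\dots,8\cdot2^L$, one per step. Define

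$$\alpha_j(u)=\min\{[u-8j]_+,e_j\},\qquad \zeta(u)=\delta\sum_j\alpha_j(u)v_j .$$

After the step with $u=8j+e_j$, the clock pauses for $m$ steps, each of which discloses one bit of $v_j$. Labels that end together are treated one after another.

In every step, $S_t$ is the set of all values of $\zeta(u)$ consistent with the bits disclosed up to and including that step. These values have norm at most $1/32$. A cycle has at most $10m2^L$ steps, so all cycles fit into $T$ rounds. Afterwards, $S_t=\{0\}$.

*Part 1: variation.* Call label $j$ open at $u$ if $8j<u\le8j+e_j$, and let $o_u$ be the number of open labels. The increment $\zeta(u)-\zeta(u-1)$ is $\delta$ times the sum of their codewords. By independence and the Cauchy–Schwarz inequality, the expected length of $\zeta$ in one cycle is at most

$$\delta\sum_u\sqrt{o_u}\le\delta\sqrt{8\cdot2^L\cdot L2^{L-1}}=2\delta2^L\sqrt L .$$

Returning to the origin at most doubles this length, and having two moving players doubles it again. Since $\zeta\in S_t$ at all times, $\mathbb E\,\Theta^T\le8M\delta2^L\sqrt L\le P/4$. Therefore

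$$\Pr(\Theta^T>P)\le1/4. \tag{18}$$

*Part 1: loss.* Suppose that $j<j'$ are both open. Then $j'-j<e_j$, so $e_{j'}$ divides $j'-j$. Consequently

$$\alpha_j=\alpha_{j'}+8(j'-j)\ge9\alpha_{j'}.$$

The amplitudes of all open labels after $j$ thus sum to at most $\alpha_j/8$.

Consider a step that discloses a bit of $v_j$. Take two configurations of codewords that agree with the earlier disclosures and differ in this bit. A label that is not open either has amplitude zero or is fully disclosed. Let $i\le j$ be the first open label at which the configurations differ. Their values of $\zeta$ are at distance at least

$$\delta\big(\alpha_i/2-2\alpha_i/8\big)\ge\delta e_j/4 .$$

So the two possible sets in this step are at least $\delta e_j/4$ apart. They are equally likely given everything that player 1 knows during the step. In each of its $B$ rounds, $\mathrm{dist}(x_{1,t},S_t)\ge\delta e_j/8$ with probability at least $1/2$. Together with (18), this gives

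$$\mathbb E\Big[\mathbf 1_{\Theta^T\le P}\sum_t\mathrm{dist}(x_{1,t},S_t)\Big]\ge MBm\sum_j\frac{\delta e_j}{32}=\frac{MBm}{2048}.$$

Some fixed sequence with $\Theta^T\le P$ therefore has at least this expected total distance. Inequality (17) and the bounds on $M$ and $L$ complete the proof. ∎

### D. Proof of Theorem 3

A *network sum* of one scalar per player can be computed exactly in $ND$ rounds with scalar messages, by flooding the summands one after another. Let $\Gamma\subset\Sigma$ be an $\varepsilon$-net with $\mathcal O(\varepsilon^{-m})$ points.

*Computing responses.* Fix $t$ and $\sigma\in\Gamma$. For $y\ge0$, player $i$ can compute locally the solution $x_i(y)$ on $\Omega_i$ of the variational inequality with operator $H_{i,t}(\cdot,\sigma)+y\nabla g_{i,t}$. Put $G(y)=g_t(x(y))$. By convexity, for every $x'\in\Omega$,

$$\sum_i\langle H_{i,t}(x_i(y),\sigma),x_i'-x_i(y)\rangle+y\big(g_t(x')-G(y)\big)\ge0. \tag{19}$$

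Adding (19) for $y$ and $y'$ gives

$$\mu\|x(y)-x(y')\|^2\le(y-y')\big(G(y')-G(y)\big).$$

So $G$ is nonincreasing and $x(\cdot)$ is Lipschitz. Taking a Slater point in (19) shows that $G(k_1R/\varsigma)\le0$. The least $y^*\ge0$ with $G(y^*)\le0$ satisfies $y^*G(y^*)=0$, and (19) then gives $x(y^*)=\beta_t(\sigma)$.

Bisection on $y$ therefore approximates $\beta_t(\sigma)$ within $\varepsilon$, using $\mathcal O(\log(1/\varepsilon))$ network sums. Each player holds its own component. For $t=t_k$, denote the result by $\hat\beta_k(\sigma)$.

*The algorithm.* Let $C_1=1+(1+\Lambda)\mu^\varphi/N$. Replace the sets and costs in the learning algorithm by

$$S_k=\{\sigma\in\Gamma:\|s(\hat\beta_k(\sigma))-\sigma\|\le C_1\varepsilon\},\qquad d(\sigma,\sigma')=\|\sigma-\sigma'\|+|\hat\beta_{k-2}(\sigma)-\hat\beta_k(\sigma)|,$$

where $\sigma\in S_{k-2}$ and $\sigma'\in S_k$. These require $m+1$ further network sums per grid point.

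All communication for block $k$, including that of $t_k$ and $\omega_k$, takes place in the last $B-\tau$ rounds of block $k+1$. It suffices to take

$$B=\tau+\mathcal O\big(\varepsilon^{-m}\log(1/\varepsilon)\big).$$

The players use $\hat\beta_k(\sigma_k)$ in block $k+2$. The selection rule runs with $L=\lceil\log_2(1/\varepsilon)\rceil$ and with $R+\mathrm{diam}\,\Sigma$ in place of $R$.

*Analysis.* Let $z\in Z_{t_k}$, and let $\sigma\in\Gamma$ be nearest to $s(z)$. By (2), $|\hat\beta_k(\sigma)-z|\le(1+\Lambda)\varepsilon$, so $\sigma\in S_k$. In particular, $S_k$ is nonempty. Rounding a shortest equilibrium path in this way and using (2) again gives, for each copy,

$$\Theta_d=\mathcal O(\Theta^T+\varepsilon T/B).$$

Conversely, every $\sigma'\in S_k$ has $\beta_{t_k}(\sigma')\in Z_{t_k}^{C_2\varepsilon}$, where $C_2=C_1+\mu^\varphi/N$. Let $(\tilde\sigma,\sigma')$ attain the loss $\ell(\sigma)$. Apply the triangle inequality along $\hat\beta_{k-2}(\sigma)$, $\hat\beta_{k-2}(\tilde\sigma)$, $\hat\beta_k(\tilde\sigma)$, $\beta_{t_k}(\sigma')$. With (2), this gives

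$$\mathrm{dist}\big(\hat\beta_{k-2}(\sigma),Z_{t_k}^{C_2\varepsilon}\big)\le(1+\Lambda)\ell(\sigma)+3\varepsilon .$$

The sampling argument of Appendix B and Lemma 3 now yield

$$\mathbb E\,\mathcal E^T=\mathcal O\big(\sqrt L\,(B(1+\Theta^T)+\varepsilon T)\big),$$

which is (9). Inequalities (4) hold because the benchmarks are feasible.

If $F_t$ is $\mu^F$-strongly monotone, (3) places every point of $Z_t^{C_2\varepsilon}$ within $N\mu^HC_2\varepsilon/\mu^F$ of the unique equilibrium. This adds $\mathcal O(\varepsilon T)$ to the bound. ∎
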